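# Meta Learning for One-sample Estimation of Ising Models in an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

An Ising model on $p$ nodes can be estimated from one sample, with squared Frobenius error $\tilde O(r)$, if its interaction matrix lies in a *known* subspace of dimension $r$. We show that this knowledge can be replaced, in polynomial time, by $n$ auxiliary tasks, each with its own parameters and only *one* sample. When the union of the graphs has bounded degree, our estimator has error $O(r+p\sqrt{r\log p/n})$ on a novel task with one sample. This holds at every fixed temperature and for every distribution of tasks on the subspace. The first term is necessary even if the subspace is known. The second is matched, up to logarithmic factors, by a lower bound for low-degree polynomial tests. For dense graphs, polynomially many tasks give error $O(r)$ at high temperature and $O(\sqrt{rp})$ at any temperature.

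## 1 Introduction

The Ising model is a standard description of dependent binary data, such as votes, neural spikes and choices made on a social network. Most estimation methods need many independent samples of one model [1, 2], but often a model is observed only once. Chatterjee [3] and Bhattacharya and Mukherjee [4] showed how to estimate the temperature from one sample when the interactions are known up to scale. Dagan, Daskalakis, Dikkala and Kandiros [5] extended this to an unknown linear combination of $r$ known matrices, with squared Frobenius error $\tilde O(r)$.

In applications, the $r$ matrices are seldom known. One may instead have many snapshots, each taken under different and unrecorded conditions. This leads to a **meta learning** question: can one sample from each of many related models replace knowledge of the subspace?

The difficulty is computational. The snapshots together form one sample of a block-diagonal model. For degree $d$, the entropy bound of [5] then gives average error $\tilde O(r+rpd/n)$. That estimator, however, optimizes over a nonconvex set of sparse low-rank matrices. Fitting a single model to the pooled data does not work either, since couplings with random signs can cancel all pooled pairwise correlations.

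Earlier efficient methods restrict how the models vary. The interactions may depend on observed covariates [6] or change regularly in time [7]. They may also be common to all samples, with only the external fields varying [8, 9]. Spectral methods handle finite mixtures under rank conditions [10]. Xie and Honorio [11] pool few samples per task to recover the union of the graphs, under incoherence and centering conditions, and then use further samples of the novel task. Shared subspaces have been studied for linear regression [12], where the covariates are independent of the noise. In an Ising model, each spin is both a response and a covariate.

We give an algorithm that runs in time polynomial in $p$ and $n$, for every $r$. For bounded degree, $O(r\log p)$ tasks reduce the error to any fixed fraction of the trivial bound $O(p)$. Polynomially many tasks reduce it to the optimal $O(r)$. We need no incoherence, separation or correlation decay. We know of no earlier polynomial-time estimator with error independent of $p$, even for $r=1$, where one unknown model is observed at a different unknown temperature in each sample.

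## 2 Preliminaries

Appendix A summarizes the notation.

### 2.1 Ising Models of Bounded Width

Let $p\ge2$, and let $\mathcal H$ be the space of real $p\times p$ matrices with zero diagonal, with the Frobenius inner product. Fix $\lambda\ge1$ and define
$$\mathcal J=\Big\{J\in\mathcal H:\ J=J^T,\ \max_j\sum_l|J_{jl}|\le\lambda\Big\}.$$

**Definition 2.1.** The Ising model with interaction matrix $J\in\mathcal J$ is the distribution $\mathbb P_J(x)\propto\exp(\frac12x^TJx)$ on $\{-1,+1\}^p$.

Every $J\in\mathcal J$ satisfies $\|J\|_{\rm op}\le\lambda$ and $\|J\|_F^2\le\lambda^2p$. The letters $c$ and $C$ denote positive constants that depend only on $\lambda$ and lie between $e^{-O(\lambda)}$ and $e^{O(\lambda)}$.

### 2.2 Node-wise Logistic Loss

Under $\mathbb P_J$ we have $\mathbb E[X_j\mid X_{\setminus j}]=\tanh((JX)_j)$. Up to an additive constant, the sum of the $p$ logistic losses is
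$$\ell(A;x)=\sum_j\big[\log\cosh((Ax)_j)-x_j(Ax)_j\big].$$

## 3 Generative Model and Improper Estimation Method

### 3.1 Generative Model

**Definition 3.1.** An *$(r,d)$-subspace* is a subspace $V\subseteq\mathcal H$ of dimension at most $r$ whose *support union*
$$\{(j,l):A_{jl}\ne0\text{ for some }A\in V\}$$
has at most $d$ entries in each row. Here $r,d\ge1$.

A *task* is a pair $(J,X)$ with $J\sim Q$ and $X\sim\mathbb P_J$. We observe only the samples $X$ of $n\ge2$ independent auxiliary tasks and of one further independent novel task. The goal is to estimate the matrix $J$ of the novel task.

### 3.2 Estimation Method

We describe the shared structure by a subspace $U\subseteq\mathcal H$ together with a positive semidefinite operator $Z$ on $\mathcal H$. The operator accounts for what $U$ misses. This description is improper, since $Z$ may have any rank. Write $P_U$ for the orthogonal projection onto $U$, and $P_U^\perp=I-P_U$.

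**Estimating One Task.** Define
$$F_U(Z;x)=\min_{A\in\mathcal J,\ z\in\mathcal H}\Big\{\ell(A;x)+\|z\|_F^2+4\|P_U^\perp A-Z^{1/2}z\|_1\Big\}.\tag{1}$$
Let $\hat J_{U,Z}(x)$ be a minimizing $A$. Writing the $\ell_1$ norm as a maximum and applying the minimax theorem gives
$$F_U(Z;x)=\max_{W\in\mathcal H,\ \|W\|_\infty\le4}\Big\{\min_{A\in\mathcal J}\big[\ell(A;x)+\langle W,P_U^\perp A\rangle\big]-\tfrac14\langle W,ZW\rangle\Big\}.\tag{2}$$
Hence $F_U$ is convex in $Z$, and any maximizer $W$ gives the subgradient $-\frac14W\otimes W$.

**Pooling the Auxiliary Tasks.** Let $\|Z\|_{\rm row}=\sum_{j,l,l'}|Z_{(j,l),(j,l')}|$. Set $\alpha=32/c_*$, with $c_*$ from Proposition B.1, and put
$$R=2\alpha pd\sqrt r,\qquad \mathcal Z=\{Z\succeq0:\ \operatorname{tr}Z\le\alpha r,\ \|Z\|_{\rm row}\le2\alpha rd,\ \|Z\|_1\le R\}.$$
Let $T$ be the largest integer with $2^{T+1}-2\le n$, and let $U_1=\{0\}$. Round $t=1,\dots,T$ uses $m=2^t$ fresh samples $X_1,\dots,X_m$ as follows.

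1. For $i=1,\dots,m$, with $q=1+1/(4\log p)$, compute
$$Z_i=\arg\min_{Z\in\mathcal Z}\Big\{\frac{\sqrt{m\log p}}{2R}\|Z\|_q^2-\frac14\sum_{k<i}\langle W_k,ZW_k\rangle\Big\}.\tag{3}$$
Set $\hat J_i=\hat J_{U_t,Z_i}(X_i)$, and let $W_i$ attain the maximum in (2) at $(U_t,Z_i,X_i)$.
2. For each $j$, keep the $d$ positions $(j,l)$ with the largest $\sum_i(\hat J_i)_{jl}^2$. Set all other positions to zero in every $\hat J_i$.
3. Stack the resulting matrices as $m$ row vectors. Let $U_{t+1}$ be the row space of the rank-$r$ truncated singular value decomposition of this array.

Every $U_t$ is an $(r,d)$-subspace.

**Estimating the Novel Task.** Let $\bar Z$ be the average of the $Z_i$ in round $T$. Given the novel sample $X$, output $\hat J=\hat J_{U_T,\bar Z}(X)$.

*Remark.* Each optimization is a convex program of polynomial size or a singular value decomposition. Inverse-polynomial accuracy suffices, so we treat the solutions as exact.

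Several ingredients are known. Learning a positive semidefinite penalty across tasks is due to Argyriou et al. [13], and Denevi et al. [14] learn it online. The $\ell_1$ constraint on $Z$ follows the sparse PCA relaxation of [15]. Estimating a support union from pooled tasks, and restricting later estimation to it, is the approach of [11].

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1.** The distribution $Q$ is supported on $\mathcal J\cap V$ for some $(r,d)$-subspace $V$. The learner knows $r$, $d$ and $\lambda$, but not $V$ or $Q$.

Taking $d=p-1$ allows arbitrary graphs. If each task has degree at most $d_0$, one can take $d=rd_0$. Our bound involves
$$\kappa=\min\{d,\|\Sigma\|_{\rm op}\}\ge1,\qquad \Sigma=\mathbb E[XX^T],$$
where the expectation is over a random task. The algorithm does not need $\kappa$.

### 4.2 Main Theorems

#### 4.2.1 Reaching the Known-subspace Rate

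**Theorem 4.2.** *Under Assumption 4.1, the estimate for the novel task satisfies*
$$\mathbb E\|\hat J-J\|_F^2\le C\Big(\kappa r+pd\sqrt{\frac{r\log p}{n}}\Big).$$
*The same bound holds for $\mathbb E\|P_{U_T}^\perp J\|_F^2$.*

*Sketch of Proof.* We show that the value of (1) controls the parameter error, for every $U$ and $Z$. The loss of one sample is flat in most directions of $\mathcal H$, so this needs an anti-concentration inequality. Next, (3) competes with $\alpha$ times the projection onto $P_{U_t}^\perp V$. Each round therefore halves the squared distance from a task to $U_t$, up to the stated error. The full proof is in Appendix B.

*Remark.* For bounded degree, the error is $O(r)$ once $n\ge p^2\log p/r$. If nonzero couplings have magnitude at least $\theta$, thresholding $\hat J$ at $\theta/2$ then gets all but $O(r/\theta^2)$ signed edges right in expectation. For dense graphs whose row $\ell_1$ norms are at most $1-\varepsilon$, Föllmer's covariance estimate [16] gives $\|\Sigma\|_{\rm op}\le1/\varepsilon$. Polynomially many tasks again give error $O(r)$.

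#### 4.2.2 Dense Graphs at Any Temperature

**Theorem 4.3.** *Under Assumption 4.1, for any $d$, there is a polynomial-time estimator with*
$$\mathbb E\|\hat J-J\|_F^2\le C\Big(\sqrt{rp}+p\Big(\frac{r^2\log p}{n}\Big)^{1/4}\Big).$$

*Sketch of Proof.* We run one round with a different set $\mathcal Z$, and compete with a multiple of $\mathbb E[J\otimes J]$. The full proof is in Appendix C.

### 4.3 Lower Bounds

Here $p$ is even, $d=1$ and $r\le p/2$. Both proofs are in Appendix E.

**Theorem 4.4.** *For every estimator, some $Q$ satisfying Assumption 4.1 gives $\mathbb E\|\hat J-J\|_F^2\ge4r/5$, even if $Q$ is known. If $Q$ is unknown and $n\le r/2$, some such $Q$ gives error at least $p/5$.*

**Theorem 4.5.** *Let $N=n+1\ge r$, let $D\ge\log p$ be an integer, and let $0<\varepsilon\le1$. There is a random choice of $Q$ satisfying Assumption 4.1 under which every task has*
$$\|J\|_F^2=\rho:=\frac{\varepsilon p}{10}\sqrt{\frac{r}{ND^3}},$$
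*while every polynomial $f$ of degree at most $D$ in the $N$ samples satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le\varepsilon\sqrt{\operatorname{Var}_0f}.$$
*Here $\mathbb E_1$ refers to this random $Q$, and $\mathbb E_0$ to tasks with $J=0$.*

An estimator with worst-case error at most $\rho/40$ would distinguish the two cases with probability $0.9$, by testing whether $\|\hat J\|_F^2\ge\rho/4$. For polylogarithmic $D$, this suggests that efficient algorithms cannot improve the term $p\sqrt{r/n}$ by more than logarithmic factors. This is evidence in the usual low-degree sense [17]. It is not a hardness proof for all algorithms.

**Concluding Remarks.** For bounded-degree models, and for dense high-temperature models, polynomially many single samples efficiently replace knowledge of the subspace. For dense low-temperature models, a gap between $r$ and $\sqrt{rp}$ remains. Our analysis also does not cover unknown external fields.

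## References

[1] P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 2010.

[2] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[3] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.

[4] B. Bhattacharya, S. Mukherjee. Inference in Ising models. *Bernoulli*, 2018.

[5] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

[6] J. Cheng, E. Levina, P. Wang, J. Zhu. A sparse Ising model with covariates. *Biometrics*, 2014.

[7] M. Kolar, L. Song, A. Ahmed, E. Xing. Estimating time-varying networks. *Ann. Appl. Stat.*, 2010.

[8] A. Taeb, P. Shah, V. Chandrasekaran. Learning exponential family graphical models with latent variables using regularized conditional likelihood. arXiv:2010.09386.

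[9] A. Shah, R. Dwivedi, D. Shah, G. Wornell. On counterfactual inference with unobserved confounding. arXiv:2211.08209.

[10] A. Anandkumar, D. Hsu, F. Huang, S. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.

[11] H. Xie, J. Honorio. Meta learning for high-dimensional Ising model selection using $\ell_1$-regularized logistic regression. arXiv:2208.09539.

[12] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

[13] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[14] G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Incremental learning-to-learn with statistical guarantees. *UAI*, 2018.

[15] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[16] H. Föllmer. A covariance estimate for Gibbs measures. *J. Funct. Anal.*, 1982.

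[17] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[18] S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.

[19] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[20] R. Edwards, A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[21] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

## Appendix A: Summary of Notation

Operators on $\mathcal H$ are matrices indexed by the ordered pairs $(j,l)$ with $j\ne l$.

| Notation | Description |
|---|---|
| $\lVert v\rVert$ | Euclidean norm of a vector |
| $\lVert\cdot\rVert_1,\ \lVert\cdot\rVert_q,\ \lVert\cdot\rVert_\infty$ | Entrywise norms |
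| $\lVert\cdot\rVert_F,\ \lVert\cdot\rVert_{\rm op}$ | Frobenius and spectral norms |
| $A\otimes A$ | The operator $B\mapsto\langle A,B\rangle A$ |
| $\Psi(v)$ | $\sum_j\min\{1,v_j^2\}$ |
| $\Phi(A)$ | $\sum_k\min\{1,\sigma_k^2\}$, where the $\sigma_k$ are the singular values of $A$ |

## Appendix B: Proof of Theorem 4.2

### B.1 Key Technical Results

For $Z\succeq0$, take $\zeta\sim\mathcal N(0,Z)$ in $\mathcal H$, independent of $X\sim\mathbb P_J$. Define
$$\Gamma_J(Z)=\mathbb E\big[\|\zeta\|_F^2+\|\zeta X\|^2\big]=\operatorname{tr}Z+\sum_{j,l,l'}Z_{(j,l),(j,l')}\,\mathbb E_J[X_lX_{l'}].$$
This is linear in $Z$. Since $|\Sigma_{ll'}|\le1\le\|\Sigma\|_{\rm op}$, we have
$$\mathbb E_{J\sim Q}\,\Gamma_J(Z)\le2\min\{\|Z\|_{\rm row},\ \|\Sigma\|_{\rm op}\operatorname{tr}Z\}.\tag{4}$$

**Proposition B.1** (One-sample error bound). *There is a constant $c_*\in(0,1]$ such that, for all fixed $J\in\mathcal J$, $U\subseteq\mathcal H$ and $Z\succeq0$, and for $X\sim\mathbb P_J$,*
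$$c_*\,\mathbb E\|\hat J_{U,Z}(X)-J\|_F^2\le\mathbb E[F_U(Z;X)-\ell(J;X)]+C\big(1+\Gamma_J(P_U+Z)\big).$$

The proof is in Appendix D.

**Lemma B.2** (Regret). *Let $\mathcal Z$ be a closed convex set of positive semidefinite operators with $\|Z\|_1\le R$. For every $Z\in\mathcal Z$, the iterates (3) satisfy*
$$\sum_{i=1}^m\big[F_U(Z_i;X_i)-F_U(Z;X_i)\big]\le CR\sqrt{m\log p}.$$

*Proof.* By (2), it suffices to bound the regret for the linear losses $-\frac14W_i\otimes W_i$. We use the following standard bound [18]. Suppose a regularizer takes values in $[0,B]$ and is $\sigma$-strongly convex in some norm. On $m$ linear losses of dual norm at most $L$, follow-the-regularized-leader has regret at most $B+mL^2/\sigma$.

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$. So we may take $B=\frac12R\sqrt{m\log p}$ and $\sigma=(q-1)\sqrt{m\log p}/R$. Each loss has at most $p^4$ entries, each of magnitude at most 4. The dual exponent is $1+4\log p$, so $L\le4e$. ∎

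**Lemma B.3** (Subspace update). *Let $J_1,\dots,J_m$ be the task matrices of round $t$, and let $J\sim Q$ be independent of all auxiliary tasks. Put*
$$\delta_t=\mathbb E\|P_{U_t}^\perp J\|_F^2,\qquad e_t=\frac1m\sum_i\mathbb E\|\hat J_i-J_i\|_F^2.$$
*Then $\delta_{t+1}\le16e_t+\lambda^2p\sqrt{r/m}$.*

*Proof.* Stack the $J_i$ as the rows of $\Theta$ and the $\hat J_i$ as the rows of $\hat\Theta$. Step 2 returns a nearest point to $\hat\Theta$ in a set that contains $\Theta$. Its output is therefore within $2\|\hat\Theta-\Theta\|_F$ of $\Theta$. Since $\operatorname{rank}\Theta\le r$, the truncation in Step 3 at most doubles this distance again. The truncated rows lie in $U_{t+1}$, so
$$\sum_i\|P_{U_{t+1}}^\perp J_i\|_F^2\le16\|\hat\Theta-\Theta\|_F^2.$$

For $A\in V$ we have $\|P_{U_{t+1}}^\perp A\|_F^2=\langle M,A\otimes A\rangle$, where $M=P_VP_{U_{t+1}}^\perp P_V$ satisfies $\|M\|_F\le\sqrt r$. By independence of the tasks,
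$$\mathbb E\Big\|\frac1m\sum_iJ_i\otimes J_i-\mathbb E[J\otimes J]\Big\|_F\le\frac{\lambda^2p}{\sqrt m}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Contraction over Rounds

Fix a round $t$, condition on the earlier rounds, and write $U=U_t$. The space $P_U^\perp V$ is an $(r,2d)$-subspace. Let $\Pi$ be the orthogonal projection onto it.

A positive semidefinite $k\times k$ matrix has entrywise $\ell_1$ norm at most $k$ times its trace. Applying this to the diagonal blocks gives $\|\Pi\|_{\rm row}\le2dr$ and $\|P_U\|_{\rm row}\le dr$. Also, $\Pi$ has at most $(2pd)^2$ nonzero entries, so $\|\Pi\|_1\le2pd\|\Pi\|_F\le2pd\sqrt r$. Thus $\alpha\Pi\in\mathcal Z$. By (4),
$$1+\mathbb E_{J\sim Q}\Gamma_J(P_U+Z)\le7\alpha\kappa r\qquad\text{for all }Z\in\mathcal Z.\tag{5}$$

Taking $A=J_i$ and $z=P_U^\perp J_i/\sqrt\alpha$ in (1) gives
$$F_U(\alpha\Pi;X_i)\le\ell(J_i;X_i)+\|P_U^\perp J_i\|_F^2/\alpha.$$
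Apply Lemma B.2 and take expectations over all rounds:
$$\frac1m\sum_i\mathbb E\big[F_{U_t}(Z_i;X_i)-\ell(J_i;X_i)\big]\le\frac{\delta_t}\alpha+C\alpha pd\sqrt{\frac{r\log p}m}.\tag{6}$$

The pair $(U_t,Z_i)$ is independent of $(J_i,X_i)$, so Proposition B.1 applies conditionally on $(U_t,Z_i,J_i)$. Put $b_t=\kappa r+pd\sqrt{r\log p/2^t}$. Then (5), (6) and $\alpha=32/c_*$ give $e_t\le\delta_t/32+Cb_t$. By Lemma B.3,
$$\delta_{t+1}\le\delta_t/2+Cb_t.$$
We have $b_t\le\sqrt2\,b_{t+1}$ and $\delta_1\le\lambda^2p\le Cb_1$. Induction therefore gives $\delta_t\le C'b_t$ for all $t$. Since $2^T\ge n/4$, this proves the claim about $U_T$.

The novel task is also independent of $(U_T,Z_i)$. By convexity, $\mathbb E[F_{U_T}(\bar Z;X)-\ell(J;X)]$ is at most the left side of (6) for $t=T$. As $\bar Z\in\mathcal Z$, Proposition B.1 and (5) give $\mathbb E\|\hat J-J\|_F^2\le Cb_T$. ∎

## Appendix C: Proof of Theorem 4.3

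Let $B=p+p^2\sqrt{\log p/n}$ and $a=\sqrt{r/B}$. Run Step 1 once, with $U=\{0\}$, $m=n$ and
$$R=a\lambda^2p^2,\qquad\mathcal Z=\{Z\succeq0:\ \|Z\|_{\rm row}\le a\lambda^2p,\ \|Z\|_1\le R\}.$$
Output $\hat J_{\{0\},\bar Z}(X)$.

The row bounds on $J$ show that $Z^*=a\,\mathbb E[J\otimes J]$ belongs to $\mathcal Z$. Almost surely $J$ lies in the range of $Z^*$. The minimum-norm solution of $(Z^*)^{1/2}z=J$ satisfies $\mathbb E\|z\|_F^2=\operatorname{rank}(Z^*)/a\le r/a$.

As in Appendix B.2, Lemma B.2 and convexity give
$$\mathbb E\big[F_{\{0\}}(\bar Z;X)-\ell(J;X)\big]\le r/a+Cap^2\sqrt{\log p/n}.$$
By Proposition B.1 and (4), the error is at most $C(1+r/a+aB)\le3C\sqrt{rB}$. ∎

## Appendix D: Proof of Proposition B.1

Fix $J\in\mathcal J$ and let $X\sim\mathbb P_J$. Put $\xi=X-\tanh(JX)$, with $\tanh$ applied entrywise. Let $G\in\mathcal H$ be the off-diagonal part of $\xi X^T$. Then $\|G\|_\infty\le2$, and $\langle G,A\rangle=\langle\xi,AX\rangle$ for $A\in\mathcal H$.

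We use two lemmas, proved in Appendix F. The first is a variance bound of the type used in [3]. The second is related to the anti-concentration bounds of [5], but it must hold for matrices of arbitrary norm.

**Lemma D.1** (Variance). *For $A\in\mathcal H$, we have $\mathbb E\langle G,A\rangle=0$ and*
$$\mathbb E\langle G,A\rangle^2\le4\lambda\big(\mathbb E\|AX\|^2+\|A\|_F^2\big).$$
*Consequently, $\mathbb E\langle G,ZG\rangle\le4\lambda\Gamma_J(Z)$ for $Z\succeq0$.*

**Lemma D.2** (Anti-concentration). *Let $c_1=e^{-2\lambda}/96$. Every $A\in\mathbb R^{p\times p}$ satisfies*
$$\mathbb E\,e^{-\Psi(AX)}\le3e^{-c_1\Phi(A)}.$$

Write $P=P_U$, and let $(\hat J,\hat z)$ minimize (1) at $X$. Put $\Delta=\hat J-J$ and $S=P^\perp\hat J-Z^{1/2}\hat z$. Then
$$\Delta=P\Delta+Z^{1/2}\hat z-P^\perp J+S.\tag{7}$$
Define
$$\mathcal R=\mathbb E\big[\|\Delta X\|^2+\|\hat z\|_F^2+\|S\|_1\big],\qquad\Gamma=\Gamma_J(P+Z).$$

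**Control of the parameter error.** We first show that
$$\mathbb E\|\Delta\|_F^2\le C_1(\mathcal R+1+\Gamma).\tag{8}$$
Because $\Delta$ depends on $X$, we use Gaussian smoothing and a change of measure, as in [19].

For $w=(u,z)\in U\times\mathcal H$, let
$$B_w=u+Z^{1/2}z-P^\perp J,\qquad\varphi(w,x)=c_1\Phi(B_w)-\Psi(B_wx).$$
Lemma D.2 gives $\mathbb Ee^{\varphi(w,X)}\le3$ for each fixed $w$.

Let $\pi=\mathcal N(0,s^2I_U)\times\mathcal N(0,I_{\mathcal H})$, where $s^2=32\lambda^2/c_1$. Let $\pi_X$ be its translate by $(P\Delta,\hat z)$. The Donsker–Varadhan inequality states that
$$\mathbb E_{\pi_X}\varphi\le\mathrm{KL}(\pi_X\|\pi)+\log\mathbb E_\pi e^\varphi.$$
Averaging over $X$ and using Jensen's inequality gives
$$\mathbb E\,\mathbb E_{\pi_X}\varphi\le\frac{\mathbb E\|\Delta\|_F^2}{2s^2}+\frac12\mathbb E\|\hat z\|_F^2+\log3.\tag{9}$$

By (7), under $\pi_X$ we have $B_w=\Delta-S+\zeta$, where $\zeta\sim\mathcal N(0,s^2P+Z)$ is independent of $X$. Since $\Psi(SX)\le\|SX\|_1\le\|S\|_1$,
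$$\Psi(B_wX)\le3\|\Delta X\|^2+3\|S\|_1+3\|\zeta X\|^2.\tag{10}$$

The Eckart–Young theorem gives $\Phi(A)=\min_L\{\operatorname{rank}L+\|A-L\|_F^2\}$. Hence $\Phi(A+B)\le2\Phi(A)+2\Phi(B)$. Writing $2B=(B+\zeta)+(B-\zeta)$ and using the symmetry of $\zeta$, we get
$$\Phi(B)\le\Phi(2B)\le4\,\mathbb E_\zeta\Phi(B+\zeta).$$
Moreover, $\Phi(S)$ is at most the nuclear norm of $S$, which is at most $\|S\|_1$. Since $\|\Delta\|_{\rm op}\le2\lambda$, these facts give
$$\frac{\|\Delta\|_F^2}{4\lambda^2}\le\Phi(\Delta)\le2\|S\|_1+8\,\mathbb E_{\pi_X}\Phi(B_w).\tag{11}$$

Multiply (11) by $c_1/8$ and combine it with (9) and (10):
$$\frac{\mathbb E\|\Delta\|_F^2}{s^2}\le\frac{\mathbb E\|\Delta\|_F^2}{2s^2}+4\mathcal R+3s^2\Gamma+\log3.$$
This proves (8).

**Control of the loss.** The entries of $JX$ and $\hat JX$ lie in $[-\lambda,\lambda]$. On this interval, $(\log\cosh)''\ge2c_0$, where $c_0=\frac12\operatorname{sech}^2\lambda$. Therefore
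$$F_U(Z;X)-\ell(J;X)\ge c_0\|\Delta X\|^2-\langle G,\Delta\rangle+\|\hat z\|_F^2+4\|S\|_1.$$
For any $\epsilon>0$, (7) and Young's inequality give
$$\langle G,\Delta\rangle\le\epsilon\|\Delta\|_F^2+\frac{\langle G,PG\rangle}{4\epsilon}+\frac{\|\hat z\|_F^2+\langle G,ZG\rangle}2-\langle G,P^\perp J\rangle+2\|S\|_1.$$
By Lemma D.1, the term $\langle G,P^\perp J\rangle$ has mean zero, and
$$\mathbb E[F_U(Z;X)-\ell(J;X)]\ge c_0\mathcal R-\epsilon\,\mathbb E\|\Delta\|_F^2-(\lambda/\epsilon+2\lambda)\Gamma.$$
Substitute the lower bound on $\mathcal R$ from (8), and take $\epsilon=c_*=c_0/(2C_1)$. ∎

## Appendix E: Proofs of the Lower Bounds

### E.1 Proof of Theorem 4.4

Give $r$ disjoint edges independent uniform couplings in $\{-1,+1\}$. The auxiliary tasks are independent of the novel task. Given the novel sample, the coupling on an edge $\{j,l\}$ has conditional mean $X_jX_l\tanh1$ and conditional variance $\operatorname{sech}^21>2/5$. Each edge appears twice in $J$, so the error is at least $4r/5$.

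For the second claim, fix a perfect matching and draw $r$ independent uniform sign patterns on its edges. Let $Q$ choose one of the $r$ indices uniformly. If $n\le r/2$, the novel index is absent from the auxiliary tasks with probability at least $1/2$. On that event the pre, vious calculation applies to all $p/2$ edges, even if the indices are revealed. The error averaged over $Q$ is thus at least $p/5$. ∎

### E.2 Proof of Theorem 4.5

Let $\beta=\sqrt{\rho/p}\le1$ and $\tau=\tanh\beta$. Draw a uniform perfect matching $M$, and independent uniform signs $u_{e,a}$ for all node pairs $e$ and all $a\le r$. A task picks a uniform sign $s$ and a uniform index $a$, and puts the coupling $s\beta u_{e,a}$ on each $e\in M$.

Given $(M,u)$, the density of one sample with respect to the uniform distribution is
$$\sum_{E\subseteq M,\ |E|\text{ even}}\tau^{|E|}\,\bar u_E\prod_{\{j,l\}\in E}x_jx_l,\qquad\bar u_E=\frac1r\sum_a\prod_{e\in E}u_{e,a}.$$
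Let $L$ be the density of the $N$ samples, averaged over $(M,u)$. Let $L_{\le D}$ be its part of degree at most $D$. By Cauchy–Schwarz, it suffices to show that $\mathbb E_0L_{\le D}^2\le1+\varepsilon^2$.

A Fourier coefficient of $L$ is indexed by node sets $T_1,\dots,T_N$. It vanishes unless each $|T_i|=2m_i$ with $m_i$ even. Suppose that $k\le D$ of the sets are nonempty. For nonempty $E$, the variable $\bar u_E$ is an average of $r$ independent signs. By the Hölder and Khintchine inequalities, a product of $k$ such averages has mean absolute value at most $(D/r)^{k/2}$. The squared coefficient is therefore at most
$$(D/r)^k\,\tau^{2\sum m_i}\;\mathbb P(\text{every }T_i\text{ is a union of components of }M\cup M'),$$
where $M'$ is an independent copy of $M$.

Let $\nu$ be the number of components of $M\cup M'$. At most $\nu^{m_i}$ unions of components have $2m_i$ nodes. Revealing $M'$ one edge at a time shows that $\nu$ is a sum of independent Bernoulli variables with means $1/(2j-1)$, for $j\le p/2$. Hence $\mathbb Ee^\nu\le(ep)^2$, and so
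$$(\mathbb E\nu^D)^{1/D}\le2\log(ep)+D\le5D.$$

Put $y=5D\tau^2$, so that $y\le\frac\varepsilon2\sqrt{r/(ND)}\le\frac12$. Sum over the sets $T_i$, apply the moment bound with $\sum m_i\le D$, and then drop the degree constraint:
$$\mathbb E_0L_{\le D}^2\le\Big(1+\frac Dr\sum_{m=2,4,\dots}y^m\Big)^N\le e^{2NDy^2/r}\le e^{\varepsilon^2/2}\le1+\varepsilon^2.\qquad∎$$

## Appendix F: Proofs of the Lemmas for Proposition B.1

### F.1 Proof of Lemma D.1

Let $x^{\oplus j}$ be $x$ with coordinate $j$ flipped, and let $\partial_jf(x)=x_j(f(x)-f(x^{\oplus j}))/2$. For every function $f$,
$$\mathbb E[\xi_jf(X)\mid X_{\setminus j}]=\operatorname{sech}^2((JX)_j)\,\partial_jf(X).$$

Let $u=b+AX$ for a fixed vector $b$, and let $f=\langle\xi,u\rangle$. Since $u_j$ does not depend on $X_j$, the identity gives $\mathbb Ef=0$ and $\mathbb Ef^2\le\mathbb E\sum_j|u_j||\partial_jf|$. The product rule reads
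$$\partial_jf=\sum_ku_k\,\partial_j\xi_k+\sum_kA_{kj}\,\xi_k(X^{\oplus j}).$$
Here $\partial_j\xi_j=1$. For $k\ne j$, we have $|\partial_j\xi_k|\le|J_{kj}|$ and $|\xi_k(X^{\oplus j})-\xi_k(X)|\le2|J_{kj}|$. The matrix $(|J_{kj}|)$ has spectral norm at most $\lambda$, so
$$\mathbb Ef^2\le\mathbb E\Big[\|u\|\big(2\lambda\|u\|+\|A^T\xi\|+2\lambda\|A\|_F\big)\Big].$$

Taking $A=0$ gives $\mathbb E\langle\xi,b\rangle^2\le2\lambda\|b\|^2$. Applied to each column of a general $A$, this gives $\mathbb E\|A^T\xi\|^2\le2\lambda\|A\|_F^2$. Now take $b=0$ and write $v^2=\mathbb E\|AX\|^2$. By Cauchy–Schwarz,
$$\mathbb Ef^2\le2\lambda v^2+4\lambda v\|A\|_F\le4\lambda(v^2+\|A\|_F^2).$$
The last claim follows by averaging over $A\sim\mathcal N(0,Z)$. ∎

### F.2 Proof of Lemma D.2

**Step 1: the characteristic function.** Let $\gamma=e^{-2\lambda}/2$. We claim that, for all $t\in\mathbb R^p$,
$$\big|\mathbb Ee^{i\langle t,X\rangle}\big|\le\exp\Big(-\gamma\sum_j\sin^2t_j\Big).\tag{12}$$

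We use the Edwards–Sokal coupling [20]. Independently of $X$, mark each pair $\{j,l\}$ independently with probability $q_{jl}=1-e^{-2|J_{jl}|}$. Call a pair *open* if it is marked and $J_{jl}X_jX_l>0$. We have
$$e^{J_{jl}x_jx_l}=e^{|J_{jl}|}\big(1-q_{jl}+q_{jl}\mathbf 1\{J_{jl}x_jx_l>0\}\big).$$
So, given the set of open pairs, $X$ is uniform on the configurations that satisfy all of them. In particular, the spins of nodes in no open pair are conditionally uniform and independent of all other spins.

Let $I_j$ indicate that $j$ is in no marked pair, and hence in no open pair. The left side of (12) is then at most $\mathbb E\prod_j|\cos t_j|^{I_j}$.

Finner's inequality [21] states that $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable enters at most two of the functions. Each mark affects only two indicators. Since $\mathbb P(I_j=1)\ge2\gamma$, we obtain the bound $\prod_j(1-2\gamma\sin^2t_j)^{1/2}$, which implies (12).

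**Step 2: the squared norm.** We claim that every matrix $B$ satisfies
$$\mathbb Ee^{-\|BX\|^2/2}\le3e^{-\gamma\Phi(B)/12}.\tag{13}$$
Truncating the singular values at 1 preserves $\Phi(B)$ and does not increase $\|BX\|$. So we may assume that $\|B\|_{\rm op}\le1$.

Let $g$ be a standard Gaussian vector and let $\psi(g)=\|\sin(B^Tg)\|$, with $\sin$ applied entrywise. By (12),
$$\mathbb Ee^{-\|BX\|^2/2}=\mathbb Ee^{i\langle B^Tg,X\rangle}\le\mathbb Ee^{-\gamma\psi(g)^2}.$$
A centered Gaussian $Y$ of variance $v\le1$ has $\mathbb E\sin^2Y=(1-e^{-2v})/2\ge v/3$. Thus $\mathbb E\psi^2\ge\|B\|_F^2/3$.

The function $\psi$ is 1-Lipschitz. By the Gaussian Poincaré inequality, its mean $\mu$ satisfies $\mu^2\ge\|B\|_F^2/3-1$. By Gaussian concentration, $\mathbb P(\psi\le\mu/2)\le e^{-\mu^2/8}$. Therefore
$$\mathbb Ee^{-\gamma\psi^2}\le e^{-\mu^2/8}+e^{-\gamma\mu^2/4}\le2e^{-\gamma\mu^2/4}\le3e^{-\gamma\|B\|_F^2/12}.$$

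**Step 3: the truncated norm.** Let $\Lambda$ be a diagonal matrix with independent uniform entries in $\{0,1\}$. Since $e^{-\min\{1,v^2\}}\le\frac12(1+e^{-v^2/2})$, inequality (13) gives
$$\mathbb Ee^{-\Psi(AX)}\le\mathbb Ee^{-\|\Lambda AX\|^2/2}\le3\,\mathbb Ee^{-\gamma\Phi(\Lambda A)/12}.$$

Let $A'$ be $A$ with its singular values truncated at 1, and let $v_j\le1$ be the squared norm of its $j$-th row. Then $\sum_jv_j=\Phi(A)$. Since $A'$ equals $A$ multiplied on the right by a contraction,
$$\Phi(\Lambda A)\ge\Phi(\Lambda A')=\|\Lambda A'\|_F^2=\sum_j\Lambda_{jj}v_j.$$
Finally, $\frac12(1+e^{-a})\le e^{-a/4}$ for $0\le a\le1$. Applying this with $a=\gamma v_j/12$ for each $j$ gives $\mathbb Ee^{-\Psi(AX)}\le3e^{-\gamma\Phi(A)/48}$. ∎
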